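# Root-$n$ Covariate Shift Adaptation with Small Models: A Fourth-Root Threshold for Kernel Nuisance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst holds $n$ labeled train observations and $n$ unlabeled test observations whose covariates follow a different distribution. She wants the coefficients of a misspecified linear model that are best for the test data. Doubly robust estimators reach the $\sqrt n$-rate by fitting large nonparametric models, although a misspecified model is often chosen because large models are unaffordable. We determine how large the models applied to the data must be. We assume bounded outcomes, and that the regression function and the density ratio lie in a ball of a reproducing kernel Hilbert space with a bounded kernel. Up to logarithmic factors, the worst-case answer is $n^{1/4}$ bits. For every such kernel and every train distribution, $O(n^{1/4}\log^2n)$ one-bit random features per observation give the limit distribution of the doubly robust estimator with known nuisance functions. Conversely, for the linear and Gaussian kernels in high dimension, $\sqrt n$-consistency requires models of $n^{1/4}/\mathrm{polylog}(n)$ bits if each observation is used at most $\mathrm{polylog}(n)$ times. This holds even if the analyst has unlimited memory and uses the train covariate distribution to choose among the models. In the same setting, the product-rate condition of double machine learning requires $n^{1/2}/\mathrm{polylog}(n)$ bits.

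## 1 Introduction

Suppose that outcomes are recorded for the train data only, and that the covariate distribution changes between the train and test data. If the regression model is misspecified, its best parameter changes as well. Importance weighting corrects for this (Shimodaira, 2000), but passes the error of the estimated density ratio on to the parameter.

Kato, Matsui and Inokuchi (2023) remove this first-order error with a doubly robust (DR) estimator and double machine learning (DML; Chernozhukov et al., 2018). Their implementation fits the density ratio and the regression function by kernel methods. They also point out a tension in this approach: covariate shift adaptation matters most when large models cannot be trained, yet the DR estimator needs them. They propose a self-debiased estimator that avoids the large regression model, but it does not remove the bias in general (Remark 2.3). The question they raise therefore remains. *Can we adapt at the $\sqrt n$-rate while applying only small models to the data, and how small can they be?*

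We answer it for bounded outcomes and nuisance functions in a ball of a reproducing kernel Hilbert space (RKHS) with a bounded kernel. A model has size $B$ if its adjustable parameter and its output on an observation each take $B$ bits. The analyst may combine many such models in any way.

**Size $n^{1/4}\log^2n$ is sufficient** (Theorem 3.1). Our estimator evaluates this many random features on each observation and has the same linear expansion as the oracle DR estimator. It needs no eigenvalue decay. If a feature takes unit time, it runs in time $\widetilde O(n^{5/4})$. Standard guarantees for a single kernel fit of the accuracy required by DML use about $\sqrt n$ features or centers and time $\widetilde O(n^{3/2})$ (Rudi and Rosasco, 2017; Rudi et al., 2017).

**Size $n^{1/4}$ is necessary** (Theorem 4.1), up to logarithms, for the linear and Gaussian kernels in high dimension when each observation is used polylogarithmically often. The same lower bound follows for working memory, whatever the order in which the data are read.

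**The product-rate condition of DML needs size $n^{1/2}$** under the same restrictions (Proposition 4.4). Thus the optimal size is the square root of what this condition demands.

The usual bounds on the information in a short output cannot give our lower bound, because polylogarithmic outputs suffice when the models are built from the train distribution (Remark 4.5). The obstacle is that a small model cannot be *told* enough about that distribution. Our proof makes this precise.

**Organization.** Section 2 gives the setting. Section 3 constructs the estimator, and Section 4 states the lower bounds. Section 5 discusses related work, and Section 6 concludes. The main proofs are in the appendices.

## 2 Basic Setup

### 2.1 Observations and Covariate Shift

We observe two independent i.i.d. samples, the train data $\{(X_i,Y_i)\}_{i=1}^n$ and the test data $\{\widetilde X_j\}_{j=1}^n$. Their covariate distributions are $p$ and $q$, and the outcome has the same conditional law in both populations. Let $f_0(x)=\mathbb E[Y\mid X=x]$ and $r_0=dq/dp$.

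**Assumption 2.1.** $|Y|\le1$. The functions $f_0$ and $r_0$ have norm at most $R$ in the separable RKHS of a known measurable kernel $K$ with $K(x,x)\le1$.

Nothing else is assumed about $p$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L_2(p)$ norms. Constants $c,C$ depend at most on $R$.

### 2.2 Parametric Regression Models

Let $g_\beta=Z^\top\beta$, where $Z:\mathcal X\to[-1,1]^d$, $d$ is fixed, and $\Sigma=\mathbb E_q[ZZ^\top]$ is nonsingular. The model may be misspecified. The test-risk minimizer is $\widetilde\beta_0=\Sigma^{-1}\mathbb E_q[Zf_0]$. The essential case is $Z\equiv1$, where $\widetilde\beta_0$ equals
$$\psi_0=\mathbb E_q[f_0]=\mathbb E_p[r_0f_0].$$

### 2.3 Procedures Based on Small Models

**Definition 2.2.** A *$(B,P)$-procedure* draws a random seed whose law does not depend on the data or their distribution. For each observation $O_i$, train or test, and each $\theta\in\{0,1\}^B$, the seed fixes a measurable map $h_{i,\theta}$ with values in $\{0,1\}^B$. The analyst repeatedly chooses $(i,\theta)$, using the seed and all earlier answers, and receives $h_{i,\theta}(O_i)$. Each $i$ is chosen at most $P$ times. She then reports an estimate. The procedure is *informed* if her choices and her estimate, but not the maps, may also depend on $p$.

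For example, $h_{i,\theta}$ may return the loss and gradient, in finite precision, of a model with parameter $\theta$. The definition then covers $P$ epochs of gradient training. The seed may be arbitrarily long, and the analyst's own memory and computation are unrestricted.

**Remark 2.3 (Self-debiasing).** For $Z\equiv1$, the self-debiased estimator of Kato et al. (2023, Section 4.3) averages $\bar Y+(Y_i-\bar Y)\widehat r(X_i)$, where $\bar Y$ comes from the other fold. With the consistent choice $\widehat r=r_0+n^{-1/4}(f_0-\mathbb E_pf_0)$, its bias is $n^{-1/4}\mathrm{Var}_p(f_0)$. Under misspecification, consistency of $\widehat r$ therefore does not give the $\sqrt n$-rate stated there.

## 3 Covariate Shift Adaptation with Small Models

We use random features $\phi_w:\mathcal X\to[-1,1]$ such that
$$f_0=\mathbb E_w[a_f(w)\phi_w],\qquad r_0=\mathbb E_w[a_r(w)\phi_w],\qquad \mathbb E a_f^2,\ \mathbb Ea_r^2\le2R^2.\tag{1}$$
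The coefficients $a_f,a_r$ are unknown. Under Assumption 2.1, such features always exist. Let $w$ be a centered Gaussian process with covariance $K$, let $w_0$ be an independent standard normal variable, and set
$$\phi_w(x)=\operatorname{sign}\big(w(x)+w_0\sqrt{1-K(x,x)}\big).$$
Then (1) holds with $a_f,a_r$ equal to $\sqrt{\pi/2}$ times the Wiener integrals of $f_0,r_0$. For continuous shift-invariant kernels, random Fourier features also work (Rahimi and Recht, 2007).

Fix an integer $1\le k\le\sqrt n$. Let $N=\lfloor n/\log^2n\rfloor$, and let $L$ be the largest even integer with
$$L^3\le Nk^2/(32\log n).\tag{2}$$

**Step 1: Sketches.** Draw $w_1,\dots,w_L$ independently. To *sketch* a point $x$, draw uniform indices $j_1,\dots,j_k\in\{1,\dots,L\}$ and signs $\varsigma_l$ with means $\phi_{w_{j_l}}(x)$, independently over $l$. With $e_j$ the standard basis of $\mathbb R^L$, set
$$\widehat\varphi=\frac{\sqrt L}{k}\sum_{l=1}^k\varsigma_le_{j_l}.$$
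Each test observation supplies one sketch. Each train observation supplies two independent sketches $\widehat\varphi,\widehat\varphi'$ and its outcome, rounded randomly and without bias to a multiple of $1/n$. All this randomness belongs to the seed. Hence this is a nonadaptive $(2k+O(\log n),1)$-procedure.

**Step 2: A base estimator.** Take $N$ train and $N$ test observations. From the former, form disjoint batches of sizes
$$n_0=\lfloor N/2\rfloor,\qquad n_t=\lfloor N/(2t\log n)\rfloor\quad(1\le t<L).$$
Let $\widehat u$ be the mean of $Y\widehat\varphi$ in batch $0$, let $\widehat G_t$ be the mean of $\widehat\varphi\widehat\varphi'^\top$ in batch $t$, and let $\widehat v$ be the mean test sketch. Compute
$$\eta_0=\widehat u,\qquad\eta_t=(I-\widehat G_t)\eta_{t-1},\qquad\widehat\psi_{\rm base}=\Big\langle\widehat v,\sum_{t<L}\eta_t\Big\rangle.$$

**Step 3: Averaging.** Let $\widehat\psi$ be the average of $\lceil\log^4n\rceil$ base estimators. Each uses its own uniformly random ordered subsamples, drawn without replacement from the sketched data.

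Multiplication by $\widehat G_t$ takes $O(n_tk+L)$ operations. The total cost is $3nk$ feature evaluations and $\widetilde O(nk+L^2)$ arithmetic operations.

### 3.1 Asymptotic Normality

**Theorem 3.1.** *Suppose that $|Y|\le1$ and (1) holds, as it does under Assumption 2.1. For $n$ above a universal constant and $1\le k\le\sqrt n$,*
$$\widehat\psi-\psi_0=\frac1n\sum_{i=1}^nr_0(X_i)\{Y_i-f_0(X_i)\}+\frac1n\sum_{j=1}^n\{f_0(\widetilde X_j)-\psi_0\}+\Delta,$$
*where*
$$\mathbb E|\Delta|\le C\big\{(nk^2)^{-1/3}\log n+(n\log n)^{-1/2}\big\}.$$
*There is also an informed $(k+1,1)$-procedure with mean absolute error at most $C\{n^{-1/2}+(nk)^{-2/5}\}$.*

The proof is in Appendix A. For $k=\lceil n^{1/4}\log^2n\rceil$, we get $\mathbb E|\Delta|=o(n^{-1/2})$ uniformly over kernels and distributions.

For a general $Z$, estimate each $\mathbb E_q[Z_lf_0]$ by applying the method to the outcome $Z_l(X)Y$. Use features that equal $\phi_w$ or $Z_l\phi_w$ with probability $1/2$ each. Call the resulting vector $\widehat\gamma$. Let $\widehat\beta=\widehat\Sigma^{-1}\widehat\gamma$, where $\widehat\Sigma$ is the test average of $ZZ^\top$, recorded to precision $1/n$.

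**Corollary 3.2.** *Under Assumption 2.1, with $k=\lceil n^{1/4}\log^2n\rceil$ and $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$,*
$$\sqrt n(\widehat\beta-\widetilde\beta_0)\xrightarrow{d}\mathcal N\Big(0,\ \Sigma^{-1}\mathbb E_q\big[\{r_0\sigma^2+(f_0-g_{\widetilde\beta_0})^2\}ZZ^\top\big]\Sigma^{-1}\Big).$$

*Proof.* The functions $Z_lf_0$ and $r_0$ satisfy (1) for the new features, with $R$ replaced by $\sqrt2R$. By Theorem 3.1, $\widehat\gamma-\widehat\Sigma\widetilde\beta_0$ is the train average of $r_0Z(Y-f_0)$, plus the test average of $Z(f_0-g_{\widetilde\beta_0})$, plus $o_p(n^{-1/2})$. The two averages are centered and independent. The central limit theorem and Slutsky's lemma give the claim. ∎

This is the limit distribution of the DR estimator supplied with the true $f_0$ and $r_0$.

## 4 Lower Bounds on the Model Size

Fix $R\ge3$. Let $\mathcal M$ be the set of distributions satisfying Assumption 2.1 for one of two kernels: $(1+\langle x,x'\rangle)/2$ on the unit ball of $\ell_2$, or $\exp(-|x-x'|^2/2)$ on its unit sphere. Write $\bar B=B+\log(nP)$.

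**Theorem 4.1.** *There is a universal $c>0$ with the following property. For all $n\ge2$, all $B,P\ge1$ and every $(B,P)$-procedure $\widehat\psi$, informed or not, some distribution in $\mathcal M$ satisfies*
$$\mathbb P\Big(|\widehat\psi-\psi_0|\ge c\big\{n^{-1/2}+P^{-2}(n\bar B)^{-2/5}\big\}\Big)\ge\frac13.$$

The proof is in Appendix B. Its distributions use only $O(\sqrt n)$ coordinates. Theorems 3.1 and 4.1 together give the threshold.

**Corollary 4.2.** *On $\mathcal M$:*

1. *Uniform $\sqrt n$-consistency for $\psi_0$ is attainable with $P=1$ and $B=O(n^{1/4}\log^{3/2}n)$. It requires $P^5\bar B=\Omega(n^{1/4})$.*
2. *For fixed $P$ and $B\ge\log n$, the minimax mean absolute error of informed procedures has the exact order $n^{-1/2}+(nB)^{-2/5}$.*

**Corollary 4.3.** *Suppose that an algorithm keeps $S$ bits between reads and reads each observation at most $\mathrm{polylog}(n)$ times, in any adaptively chosen order. If it is uniformly $\sqrt n$-consistent for $\psi_0$ on $\mathcal M$, then $S\ge n^{1/4}/\mathrm{polylog}(n)$.*

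*Proof.* Let $\theta$ consist of the memory state and the number of reads so far, and let $h_{i,\theta}$ return the next state. Apply Corollary 4.2. ∎

DML assumes that $\|\widehat f-f_0\|_2\|\widehat r-r_0\|_2=o_p(n^{-1/2})$. The next result shows that this cannot hold uniformly on $\mathcal M$ unless $P^5\bar B/\sqrt n\to\infty$. Its proof is also in Appendix B.

**Proposition 4.4.** *For every $(B,P)$-procedure, informed or not, that returns functions $\widehat f$ and $\widehat r$, some distribution in $\mathcal M$ satisfies*
$$\mathbb P\big(\|\widehat f-f_0\|_2\|\widehat r-r_0\|_2\ge c(nP^5\bar B)^{-1/3}\big)\ge0.09.$$

**Remark 4.5 (Models built from $p$).** If the maps themselves may depend on $p$, then $O(\log^2n)$ output bits give error $O(n^{-1/2}\log n)$ under Assumption 2.1.

To see this, take the $L_2(p)$-orthonormal eigenfunctions of $K$ with eigenvalues in $(2^{-j},2^{1-j}]$. There are at most $2^j$ of them, and the projections of $f_0,r_0$ on their span have squared norms $O(2^{-j})$. Let $\chi$ be their sum with random signs, so that $|\chi|\le2^j$. Multiply the mean of $Y\chi(X)$ over $4^j$ train observations by the mean of $\chi(\widetilde X)$ over $4^j$ test observations. This is unbiased for the inner product of the projections, and its second moment is $O(4^{-j})$ by Khintchine's inequality. Averaging over disjoint blocks with fresh signs gives variance $O(1/n)$. Now sum over the levels with $4^j\le n$. Each needs $O(\log n)$ bits per observation, and the omitted levels contribute $O(n^{-1/2})$.

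## 5 Related Work

The closest work is Kato et al. (2023), from which the problem is taken. Kanamori et al. (2012) analyze kernel density-ratio estimation, and Lee and Ma (2025) give finite-sample bounds for DR covariate shift adaptation. Gu et al. (2026) improve on product-rate bounds in semiparametric estimation by using the nuisance function classes. These papers do not limit the size of the models applied to the data.

Our base estimator is an unbiased estimator of a polynomial in a Gram matrix. This idea comes from higher-order influence functions (Robins et al., 2008) and from Kong and Valiant (2018). Sampling both observations and features appears in Cesa-Bianchi et al. (2011) and Dai et al. (2014), and sign features in Charikar (2002). Our contribution here is the variance analysis without eigenvalue conditions, which yields the exponent $1/4$.

Lower bounds under limited output or memory are given by Shamir (2014), Barnes et al. (2020) and Dudeja and Hsu (2022). Quan and Lin (2022) treat nonparametric regression, and Diakonikolas et al. (2019) and Li and Lyu (2025) treat distribution testing. Our bound also uses the limited size of the parameter sent *to* each observation.

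The hidden rotation in our construction is inspired by the vector-in-subspace problem (Raz, 1999; Klartag and Regev, 2011) and by Forrelation (Aaronson and Ambainis, 2015). The interpolation is a spherical version of Price's (1958) identity. Refining a protocol until its conditional covariances are bounded, and then using martingales, follows Girish et al. (2023). Our refinement resembles the density-restoring partition of Göös et al. (2017).

## 6 Conclusion

For RKHS nuisance functions and polylogarithmically many uses of each observation, the worst-case model size for $\sqrt n$-consistent adaptation is $n^{1/4}$ up to logarithms. Three questions are left open. Below the threshold, the error of uninformed one-pass procedures is located only between $(nB)^{-2/5}$ and $(nB^2)^{-1/3}$, up to logarithms. The dependence on $P$ is not optimized. Finally, we do not claim that Corollary 4.3 is sharp, because our analyst works with vectors of length about $\sqrt n$, although no model of that size is evaluated on an observation.

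## Appendix A: Proof of Theorem 3.1

Rounding preserves $f_0$ and changes the displayed expansion by $O(1/n)$, so we ignore it. By (1), $r_0\le\sqrt2R$. For large $n$ we have $k\le L$, the batches fit into $N$ observations, and $n_t\ge N/(4\max(t,1)\log n)$.

**Step 1: Approximation.** Let $\varphi(x)=L^{-1/2}(\phi_{w_l}(x))_{l\le L}$, so that $|\varphi|\le1$. Put $\bar a_f=L^{-1/2}(a_f(w_l))_{l\le L}$ and $\delta_f=f_0-\langle\bar a_f,\varphi\rangle$, and define $\bar a_r,\delta_r$ likewise. By (1),
$$\kappa=1+|\bar a_f|+|\bar a_r|+\sqrt L(\|\delta_f\|_2+\|\delta_r\|_2)$$
satisfies $\mathbb E\kappa^2\le C$. We now condition on $w_1,\dots,w_L$. Define
$$G=\mathbb E_p[\varphi\varphi^\top],\quad u=\mathbb E_p[f_0\varphi],\quad v=\mathbb E_p[r_0\varphi],\quad A_t=\sum_{j<t}(I-G)^j.$$
For $t\ge1$, let $f_t=\langle A_tu,\varphi\rangle$ and $r_t=\langle A_tv,\varphi\rangle$.

We have $0\preceq G\preceq I$, $GA_t\preceq I$, $A_t\preceq tI$ and $G(I-G)^{t-1}\preceq I/t$. Also $u=G\bar a_f+G^{1/2}e$ for some $|e|\le\|\delta_f\|_2$. Finally, $f_0-f_t=(I-\mathcal K)^tf_0$, where $\mathcal K$ is the integral operator of $\langle\varphi(x),\varphi(x')\rangle$ on $L_2(p)$. Hence, for $1\le t\le L$,
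$$|A_tu|\le\kappa,\qquad|(I-G)^{t-1}u|\le\kappa/t,\qquad\|f_0-f_t\|_2\le\kappa/\sqrt t.\tag{3}$$
The same bounds hold for $v$ and $r_t$. By independence of the batches, $\mathbb E\widehat\psi_{\rm base}=\langle v,A_Lu\rangle$. Therefore
$$|\psi_0-\mathbb E\widehat\psi_{\rm base}|=\big|\mathbb E_p[(r_0-r_{L/2})(f_0-f_{L/2})]\big|\le2\kappa^2/L.\tag{4}$$

**Step 2: Variance of the base estimator.** A sketch satisfies
$$\mathbb E[\widehat\varphi\mid x]=\varphi,\qquad\mathbb E[\widehat\varphi\widehat\varphi^\top\mid x]\preceq\varphi\varphi^\top+I/k.\tag{5}$$
The variables $\epsilon_0=\widehat u-u$ and $\epsilon_t=(G-\widehat G_t)\eta_{t-1}$ are martingale differences, and
$$\eta_t=(I-G)^tu+\sum_{s\le t}(I-G)^{t-s}\epsilon_s,\qquad\Theta:=\sum_{t<L}\eta_t=A_Lu+\sum_{s<L}A_{L-s}\epsilon_s.$$
Put $H=G+I/k$, $b_0=1$, $b_t=\mathbb E[\eta_{t-1}^\top H\eta_{t-1}]$ and $\mathcal E=\sum_{t<L}b_t/n_t$. For every $M\succeq0$, (5) and the conditional independence of the two sketches give
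$$\mathbb E[\epsilon_t^\top M\epsilon_t]\le\Big(\|M\|+\frac{\operatorname{tr}M}k\Big)\frac{b_t}{n_t}\le\frac{2L}k\|M\|\frac{b_t}{n_t}.\tag{6}$$

Expand $\sum_{t<L}tb_t$ using the formula for $\eta_{t-1}$. Its deterministic part is at most $2\kappa^2$, because $H\preceq2I$ and $\sum_{t=1}^Lt(I-G)^{2(t-1)}\preceq A_L^2$. The noise $\epsilon_s$ enters through the matrix
$$\sum_{s<t<L}tH(I-G)^{2(t-1-s)}\preceq LHA_L\preceq(2L^2/k)I.$$
Thus (6) yields
$$\mathcal E\le\frac{4\log n}N\Big(1+\sum_{t<L}tb_t\Big)\le\frac{4\log n}N\Big(3\kappa^2+\frac{4L^3}{k^2}\mathcal E\Big).$$
By (2), $\mathcal E\le24\kappa^2\log n/N$.

The first inequality in (6), with $M$ of rank one, gives $\mathrm{Var}\langle v,\Theta\rangle\le2\kappa^2\mathcal E$. The vector $\widehat v$ is independent of $\Theta$ and has covariance at most $CH/N$. Since $HA_{L-s}^2\preceq(2L^2/k)I$, we obtain
$$\mathrm{Var}\,\widehat\psi_{\rm base}\le2\kappa^2\mathcal E+\frac CN\Big(2\kappa^2+\frac{4L^3}{k^2}\mathcal E\Big)\le\frac{C\kappa^4\log n}N.\tag{7}$$

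**Step 3: Linearization.** Let $\bar\psi$ be the average of the base estimator over all ordered subsamples. Then $\mathbb E(\widehat\psi-\bar\psi)^2\le\mathrm{Var}(\widehat\psi_{\rm base})/\log^4n$.

The statistic $\bar\psi$ is a two-sample U-statistic. In its Hoeffding decomposition (van der Vaart, 1998, Chapters 11–12), the variance of the component of order $(j,j')$ is that of the corresponding component of the symmetrized base estimator, multiplied by
$$\binom Nj\binom N{j'}\Big/\Big\{\binom nj\binom n{j'}\Big\}\le(N/n)^{j+j'}.$$
By (7), $\widehat\psi-\mathbb E\widehat\psi$ therefore differs from the first-order part by at most $C\kappa^2(n\log n)^{-1/2}$ in $L_2$.

The base estimator is affine in each batch mean. Its first-order part is thus the centered test average of $\langle A_Lu,\widehat\varphi\rangle$, plus the centered train average of
$$Y\langle A_Lv,\widehat\varphi\rangle-\sum_{t=1}^{L-1}\langle A_{L-t}v,\widehat\varphi\rangle\langle\widehat\varphi',(I-G)^{t-1}u\rangle.$$
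By (3) and (5), replacing the sketches by $\varphi$ changes these two variables by at most $C\kappa^2k^{-1/2}\log n$ in $L_2$. The test variable becomes $f_L$, which is within $C\kappa/\sqrt L$ of $f_0$ in $L_2(q)$.

Write $d_t=\langle\varphi,(I-G)^{t-1}u\rangle$. Then $|d_t|\le\kappa/t$ and $\sum_{t=1}^{L-1}d_t=f_{L-1}$. The train variable now differs from $r_0(Y-f_0)$ by
$$Y(r_L-r_0)-\sum_{t=1}^{L-1}(r_{L-t}-r_0)d_t+r_0(f_0-f_{L-1}).$$
By (3), this has $L_2$ norm at most $C\kappa^2L^{-1/2}\log n$. Centering and averaging divides each of these errors by $\sqrt n$. Together with (4),
$$\mathbb E\big[|\Delta|\bigm|w_1,\dots,w_L\big]\le C\kappa^2\Big\{\frac1L+\frac{\log n}{\sqrt{nk}}+\frac1{\sqrt{n\log n}}\Big\}.$$
Here $L\asymp(nk^2)^{1/3}/\log n$, so the first term dominates the second. Taking expectations proves the first claim.

**Step 4: The informed procedure.** An informed analyst knows $G$. Round each outcome without bias to a sign, compute $\widehat u$ and $\widehat v$ from the full samples, and report $\langle\widehat v,A_L\widehat u\rangle$. Both (4) and the first inequality in (7) apply, with $N=n$ and $\mathcal E=1/n$. The mean absolute error is at most
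$$C\{L^{-1}+n^{-1/2}+L^{3/2}/(nk)\}.$$
Choose an even $L\ge k$ of order $(nk)^{2/5}$. ∎

## Appendix B: Proofs of Theorem 4.1 and Proposition 4.4

All constants from here on are universal.

### B.1 A Family with a Hidden Rotation

Let $L$ be a large integer, $W$ an $L\times L$ orthogonal matrix, and $u,v\in\mathbb R^L$ with $|u|,|v|\le1/2$. For $\omega=(\omega_1,\omega_2,\omega_3)$ on the unit sphere of $\mathbb R^{3L}$, define the covariate
$$x=\tfrac12M\omega=\tfrac12(\omega_1+\omega_3,\ \omega_2+W\omega_3),\qquad Q:=(MM^\top)^{-1}=\frac13\begin{pmatrix}2I&-W^\top\\-W&2I\end{pmatrix}.$$
Then $|x|<1$ and $\|Q\|=1$. In the train data, $\omega$ is uniform and $Y$ is a sign with $\mathbb E[Y\mid\omega]=\langle u,\omega_1\rangle$. In the test data, $\omega$ has density $1+\langle v,\omega_2\rangle$ relative to the uniform law. The distribution $p$ depends only on $W$.

For uniform $\omega$, reflection symmetry gives $\mathbb E[\omega\mid x]=2M^\top Qx$. Consequently
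$$f_0(x)=2\langle(u,0),Qx\rangle,\qquad r_0(x)=1+2\langle(0,v),Qx\rangle,\qquad\psi_0=-\frac{\langle v,Wu\rangle}{9L}.\tag{8}$$
Both functions have norm at most $2$ for the linear kernel. For the Gaussian kernel, append the coordinate $\sqrt{1-|x|^2}$. On the sphere, this kernel minus $e^{-1}(1+\langle x,x'\rangle)$ is positive semidefinite, so both norms are at most $\sqrt{2e}<3$. The family therefore lies in $\mathcal M$.

Draw $W$ from Haar measure. Call $\sigma_i=(\omega_{3,i},W\omega_{3,i})$ the *side information* of observation $i$. The *environment* consists of the seed, $W$ and all the $\sigma_i$. Its law does not depend on $(u,v)$.

Given $\sigma_i$, observation $i$ is a function of its *private variable*: the sign $Y$ (a dummy sign for test data) and the direction of $(\omega_1,\omega_2)$. Let $\mu$ be the uniform law of this variable. Put $z=\sqrt LY\omega_1$ and $a=u/\sqrt L$ for train data, and $z=\sqrt L\omega_2$ and $a=v/\sqrt L$ for test data. Given the environment, the private variables are independent, with $\mu$-densities $1+\langle a,z\rangle\in[1/2,3/2]$. Moreover,
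$$|z|\le\sqrt L,\qquad\mathbb E_\mu z=0,\qquad\mathbb E_\mu e^{\langle t,z\rangle}\le e^{|t|^2/2}\quad(t\in\mathbb R^L).\tag{9}$$
Let $U$ and $V$ be the sums of $z/(1+\langle a,z\rangle)$ over the train and test data. The scores for $u$ and $v$ are $U/\sqrt L$ and $V/\sqrt L$.

### B.2 Three Lemmas

Set $\tau=2nP$, $\Lambda=C_0P^2$ and $h=\lceil C_0P^2\bar B\rceil$, where $C_0$ is large. The lemmas are proved in Appendix C.

**Lemma B.1.** *Each observation can be given a list of symmetric matrices $T_s$, determined by the seed and its own side information, with $\|T_s\|\le1$ and $\|T_s\|_F^2\le h$. The lists contain at most $e^h$ matrices in total. Given the environment, there is a filtration $(\mathcal F_t)_{t\le\tau}$, not depending on $(u,v)$, such that the following hold for every $(u,v)$.*

1. *Outside an "abort" event in $\mathcal F_\tau$ of probability at most $0.01$, the output of the procedure is determined by $\mathcal F_\tau$.*
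2. *The private variables are independent given $\mathcal F_t$.*
3. *The martingales $U_t=\mathbb E[U\mid\mathcal F_t]$ and $V_t=\mathbb E[V\mid\mathcal F_t]$ start at zero. At each step only one of them, chosen predictably, moves. Its increment has norm at most $4\sqrt L$ and conditional covariance at most $\Lambda T_s^2$. Here $s$ is predictable and belongs to a train list for $U_t$ and to a test list for $V_t$.*

**Lemma B.2.** *With probability at least $0.99$ over the environment, all train matrices $T_s$ and all test matrices $T_{s'}$ satisfy*
$$\|T_{s'}WT_s\|^2\le Ch/L,\qquad\|T_{s'}WT_s\|_F^2\le Ch^2/L.$$

We call such an environment *good*. In a good environment, no available train measurement is aligned through $W$ with any available test measurement. This is why knowing $W$ does not help the analyst.

**Lemma B.3.** *Let $h\ge2$. Let $M_t$ be a Euclidean martingale with $M_0=0$ and increments of norm at most $J$. Suppose that its conditional covariances have operator norm at most $\nu$ and trace at most $h\nu$. Then*
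$$(\mathbb E|M_t|^{2h})^{1/h}\le h^2J^2+Cth\nu.$$

### B.3 Proof of Theorem 4.1

Le Cam's two-point bound, with $r_0\equiv1$ and $f_0\equiv\pm c/\sqrt n$, gives the term $n^{-1/2}$. Let $L=\lceil C_1(nP^5\bar B)^{2/5}\rceil$ with $C_1$ large. If $L>\sqrt n$, this term already proves the theorem. Assume therefore that $L^2\le n$. It suffices to prove an error bound of $c/L$.

**Step 1: A second-order information bound.** Fix a good environment and any $(u,v)$. Apply Lemma B.3 to $T_{s'}WU_t$ with $J=4\sqrt L$ and $\nu=C\Lambda h/L$. There are at most $e^h$ choices of $s'$, and $L^2\le\tau$. Hence
$$\mathbb E\max_{s'}|T_{s'}WU_t|^2\le\Big(\sum_{s'}\mathbb E|T_{s'}WU_t|^{2h}\Big)^{1/h}\le\frac{C\Lambda\tau h^2}L.$$
The same bound holds for $\mathbb E\max_s|T_sW^\top V_t|^2$.

Only one of $U_t,V_t$ moves at a time, so $\langle V_t,WU_t\rangle$ is a martingale. The conditional variance of each increment is at most $\Lambda$ times one of these two maxima. Thus
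$$\mathbb E\langle V_\tau,WU_\tau\rangle^2\le C\Lambda^2\tau^2h^2/L.$$

Let $\mathcal T$ be the indicator that $\widehat\psi<0$ and there is no abort. Given the environment, $\mathbb E_{u,v}\mathcal T$ is a polynomial in $(u,v)$. Write it as $F(y,y')$, where $u=y/2$ and $v=Wy'/2$. Differentiating the likelihood and using Lemma B.1(2), we get
$$\Big|\sum_l\partial_{y_l}\partial_{y'_l}F\Big|=\frac{|\mathbb E[\mathcal T\langle V_\tau,WU_\tau\rangle]|}{4L}\le\frac{C\Lambda\tau h}{L^{3/2}}\qquad(|y|,|y'|\le1).\tag{10}$$

**Step 2: Interpolation.** Let $\Gamma=(\Gamma_1,\Gamma_2)$ be uniform on the unit sphere of $\mathbb R^{2L}$, independently of the environment. For $|\vartheta|\le\pi/2$, use the prior
$$y=\Gamma_1,\qquad y'=\Gamma_1\sin\vartheta+\Gamma_2\cos\vartheta.$$
For the uniform laws on the unit sphere and ball of $\mathbb R^m$, the divergence theorem reads
$$\mathbb E_{\rm sphere}\langle\Gamma,g(\Gamma)\rangle=m^{-1}\mathbb E_{\rm ball}\operatorname{div}g.\tag{11}$$
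Apply it to $g=(\cos\vartheta\,\nabla_{y'}F,\ -\sin\vartheta\,\nabla_{y'}F)$. The Laplacians in $y'$ cancel, which leaves
$$\frac d{d\vartheta}\mathbb E_{\rm sphere}F=\frac{\cos\vartheta}{2L}\,\mathbb E_{\rm ball}\sum_l\partial_{y_l}\partial_{y'_l}F.$$
By (10), the means of $\mathcal T$ at $\vartheta=\pm\pi/2$ differ by at most
$$C\Lambda\tau hL^{-5/2}\le CnP^5\bar BL^{-5/2}.$$
This is at most $0.05$ when $C_1$ is large.

**Step 3: Testing.** Denote the two endpoint mixtures by $\mathbb P_+$ and $\mathbb P_-$. Allowing for aborts and bad environments,
$$\mathbb P_+(\widehat\psi\ge0)+\mathbb P_-(\widehat\psi<0)\ge0.9.$$
By (8), $\psi_0=\mp|\Gamma_1|^2/(36L)$ under $\mathbb P_\pm$. Chebyshev's inequality gives $\mathbb P(|\Gamma_1|^2<1/4)\le4/(L+1)\le0.1$. Under one of the mixtures, the error is thus at least $1/(144L)$ with probability at least $0.35$. The same holds for some distribution in that mixture. ∎

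### B.4 Proof of Proposition 4.4

Take $u=\Gamma_1/2$ and $v=\Gamma_2/2$, where $\Gamma_1,\Gamma_2$ are now independent and uniform on the unit sphere of $\mathbb R^L$. Let $\widehat\Gamma_1$ and $\widehat\Gamma_2$ be the unit vectors whose functions in (8) are closest in $L_2(p)$ to $\widehat f$ and $\widehat r$. Put $c_j=\langle\Gamma_j,\widehat\Gamma_j\rangle$ and $E=\{c_2\le1/2\}$.

Lemma B.1 gives $\mathbb E|U_\tau|^2\le\Lambda\tau h$. Condition on $\Gamma_2$ and the environment, and apply (11) to $\Gamma_1\mapsto\mathbb E_{u,v}[\widehat\Gamma_1\mathbf 1_E\mathbf 1_{\text{no abort}}]$. This yields
$$|\mathbb E[c_1\mathbf 1_E]|\le0.01+(\Lambda\tau h/L^3)^{1/2}\le0.02$$
for $L=\lceil C_1(nP^5\bar B)^{1/3}\rceil$. In the same way, $|\mathbb Ec_2|\le0.02$.

Since $c_j\ge\frac12-\frac32\mathbf 1\{c_j\le\frac12\}$, we get first $\mathbb P(E)\ge0.32$ and then $\mathbb P(c_1\le1/2,\ c_2\le1/2)\ge0.09$. On this event, $|\widehat\Gamma_j-\Gamma_j|\ge1$ for both $j$. By (8), changing $u$ or $v$ by a vector $e$ changes the corresponding function by $\{2|e|^2/(9L)\}^{1/2}$ in $L_2(p)$. The triangle inequality shows that both estimation errors are at least $(72L)^{-1/2}$. ∎

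## Appendix C: Proofs of Lemmas B.1–B.3

### C.1 Proof of Lemma B.1

Fix the seed and the side information of one observation. For a set $D$ of private values with $\mu(D)>0$, let $\ell(D)=\log(1/\mu(D))$ and $m_D=\mathbb E_\mu[z\mid D]$. Null sets are ignored. Jensen's inequality and (9) give
$$|m_D|^2\le2\ell(D).\tag{12}$$

**Step 1: A large subset with bounded covariance.** We claim that every $D$ has a subset $D^*$ with
$$\ell(D^*)\le(1+1/P)\ell(D),\qquad\mathrm{Cov}_\mu(z\mid D^*)\preceq CP^2I.\tag{13}$$
Let $\Phi(D)=|m_D|^2-2(P+1)\ell(D)$. By (12), $\Phi\le-2P\ell$. Choose $D^*\subseteq D$ such that $\Phi(D^*)\ge\Phi(D)$ and $\Phi(D^*)$ is within $1$ of the supremum over subsets of $D$. Then $2P\ell(D^*)\le-\Phi(D)\le2(P+1)\ell(D)$, which is the first bound.

Consider a finite partition of $D^*$ into cells $D_j$, with conditional probabilities $\pi_j$ and entropy $H(\pi)$. Averaging the inequalities $\Phi(D_j)\le\Phi(D^*)+1$ gives
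$$\sum_j\pi_j|m_{D_j}-m_{D^*}|^2\le1+2(P+1)H(\pi).$$
Let $e$ be a unit vector and $\lambda=\mathrm{Var}_\mu(\langle e,z\rangle\mid D^*)$. Partition $D^*$ by the nearest integer $j$ to $\langle e,z-m_{D^*}\rangle$. Comparison with the law proportional to $\exp(-|j|)$ shows that $H(\pi)\le\sqrt\lambda+2$. The variance within each cell is at most $1/4$. Therefore $\lambda\le5/4+2(P+1)(\sqrt\lambda+2)$, which proves (13).

The choice of $D^*$ can be made measurably. Take the first suitable intersection of $D$ with a member of a fixed countable generating algebra.

**Step 2: A tree of sets.** Let $\delta=1/(300\tau)$. The root of the tree is the whole private space. For a node $D$ of depth less than $P$ and a parameter $\theta$, split $D$ according to the output of $h_{i,\theta}$. In each part, apply (13) repeatedly to the portion not yet assigned, until that portion has measure below $\delta2^{-B}\mu(D)$. The extracted sets are the children of $(D,\theta)$. The unassigned portions together form one remainder cell, of measure at most $\delta\mu(D)$.

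A child $D'$ satisfies $\ell(D')\le(1+1/P)(\ell(D)+C\bar B)$. Hence $\ell\le CP\bar B$ at every node. Each pair $s=(D,\theta)$ therefore has at most $e^{CP\bar B}$ cells. Over all observations, there are at most $e^{CP^2\bar B}\le e^h$ pairs. Summing over all cells $D'$ of $s$, define
$$\Sigma_s=\sum_{D'}\mu(D'\mid D)(m_{D'}-m_D)(m_{D'}-m_D)^\top.$$
By (13), or by (9) at the root, $\|\Sigma_s\|\le CP^2$. By (12),
$$\operatorname{tr}\Sigma_s\le2\sum_{D'}\mu(D'\mid D)\ell(D')\le2\ell(D)+2\log(\text{number of cells})\le CP\bar B.$$
Let $T_s\succeq0$ be given by
$$\Lambda T_s^2=8\Sigma_s+8\|\Sigma_s\|m_Dm_D^\top/L.$$
Since $|m_D|^2\le L$, these matrices have the required norms when $C_0$ is large.

**Step 3: The filtration.** Run the procedure, keeping a current node for each observation. When $(i,\theta)$ is chosen, reveal the cell containing the private variable of observation $i$. A child determines the answer and becomes the current node. At a remainder cell, abort. Pad the run with idle steps to length $\tau$.

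Each step aborts with conditional probability at most $3\delta$, which proves part 1. Each history is a product event, which proves part 2.

An observation known to lie in $D$ contributes $\xi_D=m_D/(1+\langle a,m_D\rangle)$ to $U_t$ or $V_t$. This has norm at most $2\sqrt L$. With $d=m_{D'}-m_D$, the increment and its probability are
$$\xi_{D'}-\xi_D=\frac{d-\xi_D\langle a,d\rangle}{1+\langle a,m_{D'}\rangle},\qquad\mathbb P(D'\mid D)=\mu(D'\mid D)\frac{1+\langle a,m_{D'}\rangle}{1+\langle a,m_D\rangle}.$$
The denominators are at least $1/2$, and $|a|^2\le1/(4L)$. The covariance of the increment is thus at most
$$8\Sigma_s+8(a^\top\Sigma_sa)\xi_D\xi_D^\top\preceq\Lambda T_s^2.$$
This proves part 3. ∎

### C.2 Proof of Lemma B.2

The claim is trivial if $L\le Ch$, so assume that $L/h$ exceeds a large constant. Pad each list with zero matrices to length $\lfloor e^h\rfloor$. Fix a train observation, a test observation and a position in each of their lists, and call the matrices $T$ and $T'$. Since $n\le e^h$, there are at most $e^{4h}$ such choices. It suffices to prove the bounds for each with failure probability $Ce^{-5h}$.

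Let $y,y'$ be the directions of the two vectors $\omega_3$. They are uniform, and $y,y',W$ are independent. Let $\Pi$ be the projection on their span, and let $\rho=\langle y,y'\rangle$.

**Step 1: The revealed part of $W$.** The vector $y'$ is uniform given $T$, and $Wy$ is uniform given $T'$. A $1$-Lipschitz function on the unit sphere exceeds its mean by $t$ with probability at most $2e^{-cLt^2}$ (Vershynin, 2018). Hence, with failure probability $Ce^{-5h}$,
$$|\rho|+|Ty'|+|T'Wy|\le C\sqrt{h/L}\le1/2.$$
We have $(1-\rho^2)\Pi=yy^\top+y'y'^\top-\rho(yy'^\top+y'y^\top)$. On the event above, it follows that $\|T'W\Pi T\|_F\le C\sqrt{h/L}$.

**Step 2: The remaining part.** Condition on the seed and the two pieces of side information. This fixes $T$ and $T'$. On the orthogonal complement of $y,y'$, the matrix $W$ is a uniform isometry onto the orthogonal complement of $Wy,Wy'$. Thus $T'W(I-\Pi)T=S'OS$. Here $O$ is Haar orthogonal of order $L-2$, and $S,S'$ are contractions with squared Frobenius norms at most $h$.

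Realize $O$ as the polar factor of a standard Gaussian matrix $\mathsf G$. By rotation invariance, $\mathbb E[\mathsf G\mid O]=\gamma O$, where
$$\gamma=\frac{\mathbb E\operatorname{tr}(\mathsf G^\top\mathsf G)^{1/2}}{L-2}\ge\frac{\mathbb E[\|\mathsf G\|_F^2/\|\mathsf G\|]}{L-2}\ge c\sqrt L.$$
Let $\mathsf N(\mathsf G)$ be the operator or Frobenius norm of $S'\mathsf GS$. It is convex and $1$-Lipschitz. In the Frobenius case its mean is at most $h$. In the operator case, Chevet's inequality (Vershynin, 2018) bounds the mean by $C(\|S'\|_F\|S\|+\|S'\|\|S\|_F)\le C\sqrt h$. Jensen's inequality and Gaussian concentration give
$$\mathbb Ee^{t\gamma\mathsf N(O)}\le\mathbb Ee^{t\mathsf N(\mathsf G)}\le e^{t\mathbb E\mathsf N(\mathsf G)+t^2/2}\qquad(t>0).$$
Thus $\gamma\mathsf N(O)\le\mathbb E\mathsf N(\mathsf G)+\sqrt{10h}$ with failure probability at most $e^{-5h}$. Adding the two parts proves the lemma. ∎

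### C.3 Proof of Lemma B.3

Let $\rho(x)=|x|^2+h^2J^2$ and $\Psi=\rho^h$. If $|d|\le J$, then $\sqrt{\rho(x+sd)}\le(1+1/h)\sqrt{\rho(x)}$ for $s\in[0,1]$. Hence
$$d^\top\nabla^2\Psi(x+sd)\,d\le Ch\rho(x)^{h-1}|d|^2+Ch^2\rho(x)^{h-2}\big(\langle x,d\rangle^2+|d|^4\big).$$
Take $x=M_{t-1}$ and $d=M_t-M_{t-1}$. Since $h^2|d|^2\le\rho(x)$, the right side has conditional mean at most $Ch^2\nu\rho(x)^{h-1}$. By Taylor's formula and Jensen's inequality, $b_t=\mathbb E\Psi(M_t)$ satisfies
$$b_t\le b_{t-1}+Ch^2\nu\,b_{t-1}^{1-1/h}.$$
Concavity gives $b_t^{1/h}\le b_{t-1}^{1/h}+Ch\nu$. Since $b_0^{1/h}=h^2J^2$, the claim follows. ∎
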